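# Traps in Information-Geometric Optimization: A Classification of Search Distributions via Maximum Principles

Claude

*Autonomous unpublished manuscript*

## Abstract

Information-geometric optimization (IGO) associates an optimization flow with any smooth family of probability distributions. We determine which families let this flow come to rest before the distribution has concentrated. A *trap* is an exponentially attracting equilibrium inside the family.

For a regular family, with truncation selection or a $C^2$ selection scheme, every distribution is a trap for some noisy objective, with exactly two exceptions. The first is truncation, when the densities satisfy a heat-type equation in the parameter. The second is concave selection, when they satisfy such an equation with the inverse Fisher matrix as diffusion coefficient. On $\mathbb R^d$, $d\ge2$, noise is unnecessary: up to an arbitrarily small displacement, each trap also occurs for the sphere function composed with a diffeomorphism.

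Among regular elliptical families with a full scale matrix in dimension $d\geq 2$, truncation is trap-free exactly for the Gaussian and Student laws. A $C^2$ scheme is trap-free exactly when it is concave and the law is Cauchy. When a fixed fraction of $N$ samples is selected, the strongest traps of the mean dynamics have contraction rate of order $N^{-1/2}$ for Student laws, and of the same order up to a factor $\ln^2N$ for Gaussians. For all other regular elliptical laws, the rate stays bounded away from zero.

## 1. Introduction

Many black-box optimizers maintain a probability distribution $P_\theta$ on the search space and move it towards the best samples. The IGO framework of Ollivier et al. (2017) derives such a method from an arbitrary smooth family $(P_\theta)$, by following the natural gradient of a rank-based weighting of the objective. Its main guarantees hold for every family: sampling is consistent, the flow is invariant, and truncation selection improves a quantile of the objective.

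These guarantees leave a basic question open. The distribution is meant to end up concentrated near good points. Can the flow instead be attracted to a non-degenerate distribution? The method would then sample from a fixed law forever, and a small perturbation would not release it. We ask which families exclude this for *every* objective.

Existing convergence results fix the family and restrict the objective. For isotropic Gaussians, Glasmachers (2012) treats convex quadratics. Akimoto et al. (2012) prove, for suitable weights, global convergence on convex quadratics and local convergence at non-degenerate minima of $C^2$ functions. Beyer (2014) and Kimura and Akimoto (2026) study full covariance matrices on quadratics. Results for wider classes of families concern monotone improvement (Akimoto and Ollivier, 2013; Guilmeau et al., 2025), or the critical points of the expected objective for exponential families on the hypercube (Malagò et al., 2011). Non-Gaussian elliptical laws have been proposed for natural evolution strategies (Schaul et al., 2011; Wierstra et al., 2014). We know of no earlier classification of families by the stability of their IGO equilibria.

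We give such a classification for regular families, with truncation or $C^2$ selection (Theorem 5). The criterion is a linear differential relation between the densities. On $\mathbb R^d$, $d\ge2$, its failure produces a trap on a smooth function whose only critical point is its global minimum (Theorem 8). So quantile improvement cannot be strengthened to concentration for general families, even on unimodal functions.

The criterion can be solved for elliptical families, the usual way of obtaining affine invariance. It singles out the Gaussian and Student laws for truncation, and the Cauchy law for concave selection (Theorem 9). With finitely many samples, truncation is replaced on average by a smooth scheme, and traps reappear even for Gaussians. We bound their strength from both sides (Theorem 13).

Several ingredients are classical. Gaussian smoothing solves the heat equation, a fact used in continuation methods (Mobahi and Fisher, 2015). Scale-space theory characterizes the Gaussian kernel by a related maximum principle (Koenderink, 1984; Babaud et al., 1986). The Student laws enter through Pearson's differential equation, as in the theory of stationary diffusions (Wong, 1964), and the one-dimensional Cauchy density is known to be harmonic in its parameter (McCullagh, 1996). We also use stabilization by rotation (Crauel et al., 2007), elimination of randomization (Dvoretzky et al., 1951), and approximation of maps by diffeomorphisms (compare Brenier and Gangbo, 2003). The versions we need are proved below.

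Section 2 gives the definitions and Section 3 the general classification. Section 4 applies it to elliptical and exponential families, and Section 5 treats finite sample sizes. The longer proofs are in the Appendix.

## 2. The IGO Flow and Its Traps

We recall the flow, then introduce the two properties of a family that govern its equilibria.

### 2.1 The IGO Flow

Let $X$ be a space with a $\sigma$-finite measure $\mathrm dx$, and let $\Theta\subset\mathbb R^p$ be open. We identify $P_\theta$ with its density, and write $\partial$ for differentiation in $\theta$.

**Definition 1 (Regular family).** The family is *regular* if the densities are positive, $\theta\mapsto P_\theta$ is $C^2$ into $L^1(\mathrm dx)$, $\theta\mapsto\sqrt{P_\theta}$ is $C^1$ into $L^2(\mathrm dx)$, and the Fisher matrix $I(\theta)=\mathbb E_\theta\, s_\theta s_\theta^{\mathsf T}$ is invertible. Here $s_\theta=\partial P_\theta/P_\theta$ is the score.

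All families below are assumed regular.

An *objective* is a measurable real function $f(x,\omega)$ to be minimized, where $\omega$ is an independent seed, uniform in $[0,1]$. This is the model of noise in Ollivier et al. (2017, Appendix C.3). The objective is *deterministic* if it does not depend on $\omega$. Probabilities and integrals over $X$ include the seed.

We consider two kinds of selection schemes $w:[0,1]\to\mathbb R$:

- *truncation*, $w(u)=\mathbb 1_{u\le q}$ with $0<q<1$;
- *smooth schemes*, which are $C^2$, non-increasing and non-constant.

Let $q_\theta^<$ and $q_\theta^\le$ be the $P_\theta$-probabilities of obtaining a value smaller than, respectively at most, $f(x,\omega)$. The weight $W_\theta^f(x,\omega)$ is the average of $w$ over $[q_\theta^<,q_\theta^\le]$, or its value there if the interval is a point. The IGO flow is
$$
\frac{\mathrm d\theta}{\mathrm dt}=V(\theta):=I(\theta)^{-1}Y(\theta),\qquad Y(\theta):=\int W_\theta^f\,\partial P_\theta . \tag{1}
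$$

Ties can be removed. Fix $\theta_0$, take a further uniform seed $U$, and put
$$
R=q_{\theta_0}^<+U\,(q_{\theta_0}^\le-q_{\theta_0}^<).
$$
Then $R$ is uniform on $[0,1]$ under $P_{\theta_0}$, and $f$ is almost surely a non-decreasing function of $R$. Since all $P_\theta$ have the same null sets,
$$
F(\theta,t):=\Pr\nolimits_\theta(R\le t)
$$
is continuous, and strictly increasing in $t\in[0,1]$. Moreover $F(\theta,R)=q_\theta^<+U(q_\theta^\le-q_\theta^<)$ almost surely. Hence
$$
Y(\theta)=\int w\big(F(\theta,R)\big)\,\partial P_\theta . \tag{2}
$$
Thus $f$ and $R$ have the same flow, and $V$ is continuous. Merging the two seeds into one, we call $R$ the objective *normalized at $\theta_0$*.

### 2.2 Traps and Attractors

Proposition 6 will show that $Y$, and hence $V$, is differentiable at every equilibrium.

**Definition 2 (Traps).** A point $\theta_0\in\Theta$ is a *trap* if $V(\theta_0)=0$ and all eigenvalues of $DV(\theta_0)=I(\theta_0)^{-1}DY(\theta_0)$ have negative real part. Its *strength* is minus the largest real part. A family is *trap-free* for $w$ if no objective has a trap.

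An *attractor* is a nonempty compact set $\Lambda\subset\Theta$ with a compact neighborhood from which every solution exists for all positive times and converges to $\Lambda$.

A quadratic Lyapunov function shows that a trap attracts all nearby solutions exponentially fast. Attractors also include degenerate equilibria and limit cycles that attract a neighborhood.

### 2.3 Diffusive and Harmonic Families

**Definition 3.** A symmetric matrix $A$ is a *relation at $\theta$* if, for some $b\in\mathbb R^p$,
$$
\sum_{i,j}A_{ij}\,\partial_i\partial_jP_\theta(x)=\sum_i b_i\,\partial_iP_\theta(x)\quad\text{for almost all }x. \tag{3}
$$
The family is *diffusive at $\theta$* if it has a nonzero positive semidefinite relation there. It is *harmonic at $\theta$* if $I(\theta)^{-1}$ is a relation there.

Both properties are independent of the parametrization, and the second implies the first. Harmonicity says that the mean curvature of the family for the mixture connection vanishes (see Amari and Nagaoka, 2000, for this geometry).

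Relations restrict the possible Hessians of $\theta\mapsto\mathbb E_\theta h$ at a critical point. These Hessians form the vector space
$$
\mathcal H(\theta)=\Big\{\int h\,\partial^2P_\theta\ :\ h\text{ bounded},\ \int h\,\partial P_\theta=0\Big\}.
$$

**Lemma 4.** *The family is diffusive at $\theta$ if and only if $\mathcal H(\theta)$ contains no negative definite matrix. It is harmonic at $\theta$ if and only if $\operatorname{tr}(I(\theta)^{-1}H)=0$ for all $H\in\mathcal H(\theta)$.*

**Proof.** An element of $L^1$ lies in the span of the $\partial_iP_\theta$ exactly when it is annihilated by every bounded $h$ that annihilates them. So the relations form the orthogonal complement of $\mathcal H(\theta)$ for the pairing $\operatorname{tr}(AH)$. This proves the second claim.

If the subspace $\mathcal H(\theta)$ misses the open cone of negative definite matrices, separation gives a nonzero $A\succeq0$ orthogonal to it. Conversely, such an $A$ has $\operatorname{tr}(AH)<0$ for every $H\prec0$. ∎

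## 3. Classification of Traps

This section states the general result, explains its mechanism, and removes the noise on $\mathbb R^d$.

### 3.1 The Two Exceptions

**Theorem 5 (Classification).** *Let the family be regular, let $\theta_0\in\Theta$, and let $w$ be a truncation or a smooth scheme. No objective has a trap at $\theta_0$ in the following two cases:*

1. *$w$ is a truncation and the family is diffusive at $\theta_0$;*
2. *$w$ is smooth and concave, and the family is harmonic at $\theta_0$.*

*In every other case, some (possibly noisy) objective has a trap at $\theta_0$.*

The proof rests on a linearization formula. With $R$ normalized at $\theta_0$, put
$$
G(t)=\mathbb E_{\theta_0}\big[s_{\theta_0}\mathbb 1_{R\le t}\big],\qquad H=\int W^f_{\theta_0}\,\partial^2P_{\theta_0}. \tag{4}
$$
Then $G(0)=G(1)=0$ and $G'(t)=\mathbb E_{\theta_0}[s_{\theta_0}\mid R=t]$. At an equilibrium, $H\in\mathcal H(\theta_0)$.

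**Proposition 6 (Linearization).** *For truncation, $DY(\theta_0)=H$ whenever $\theta_0$ is an equilibrium. For a smooth scheme, $Y$ is $C^1$, and at every $\theta_0$,*
$$
Y(\theta_0)=-\int_0^1w'G,\qquad DY(\theta_0)=H+K,\qquad K:=\int_0^1w'\,G'G^{\mathsf T}. \tag{5}
$$
*Moreover,*
$$
K+K^{\mathsf T}=-\int_0^1w''\,GG^{\mathsf T}. \tag{6}
$$

The matrix $H$ describes the flow with the weights frozen, and $K$ accounts for their adaptation.

The two exceptions follow at once. Choose coordinates with $I(\theta_0)=\mathrm{Id}$. In case 1, $DV(\theta_0)=H$ is symmetric and, by Lemma 4, not negative definite. In case 2,
$$
\operatorname{tr}DV(\theta_0)=-\tfrac12\int_0^1w''|G|^2\ge0.
$$
Neither is compatible with a trap.

For the converse, we show in the Appendix that $H$ and $G$ can be prescribed independently. When $w$ is concave, the symmetric part of $K$ can only destabilize. We then use its antisymmetric part, which mixes stable and unstable directions until only the trace of $H$ matters.

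For truncation, the positive statement extends beyond linear stability.

**Proposition 7 (No attractors).** *If a regular family is diffusive at every point, its IGO flow with truncation has no attractor, for any objective.*

### 3.2 Traps on Smooth Unimodal Functions

A *warped sphere* centered at $x^*\in\mathbb R^d$ is a function
$$
f(x)=|\psi(x)-x^*|^2,
$$
where $\psi$ is a $C^\infty$ diffeomorphism that fixes $x^*$ and is the identity outside a compact set. Its only critical point is the non-degenerate minimum $x^*$, and its nontrivial sublevel sets are smooth images of balls.

**Theorem 8 (Removing the noise).** *Consider a regular family of Lebesgue densities on $\mathbb R^d$, $d\ge2$, with a truncation or a smooth scheme. Suppose some objective has a trap at $\theta_0$, of strength $\lambda$. Then for every $x^*\in\mathbb R^d$ there are warped spheres $f_n$ centered at $x^*$, with traps $\theta_n\to\theta_0$ whose strengths tend to $\lambda$.*

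These traps therefore do not come from local optima of $f$, and the optimum can be placed arbitrarily far from the bulk of the trapped distribution.

## 4. Gaussian, Student, Cauchy and Exponential Families

We now solve equation (3) for the two most common kinds of search distributions.

### 4.1 Elliptical Families

Let $d\ge2$ and fix a positive profile $g$. The associated *elliptical family* is
$$
P_{m,C}(x)=(\det C)^{-1/2}\,g\big((x-m)^{\mathsf T}C^{-1}(x-m)\big).
$$
It is *full* if $C$ ranges over all positive definite matrices, and *isotropic* if $C=\sigma^2\mathrm{Id}$ with $\sigma>0$. In both cases $m$ ranges over $\mathbb R^d$.

The family is regular if $\varrho(z)=g(|z|^2)$ is $C^2$ and $(1+|z|^2)(|\nabla^2\varrho|+|\nabla\varrho|^2/\varrho)$ is integrable. This covers the Gaussians and the Student laws $g(r)\propto(1+r)^{-(d+\nu)/2}$, $\nu>0$. The case $\nu=1$ is the Cauchy law.

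**Theorem 9 (Elliptical families).** *The trap-free regular elliptical families on $\mathbb R^d$, $d\ge2$, are exactly the following.*

| Selection scheme | Full family | Isotropic family |
|---|---|---|
| Truncation, any $q$ | Gaussian; Student, any $\nu$ | Gaussian; Student, any $\nu$ |
| Smooth and concave | Cauchy | Student with $\nu=d$ |
| Smooth, not concave | None | None |

*In the listed cases the flow has no attractor, for any objective. In every other case it has a trap on some warped sphere.*

For instance, the profiles $e^{-r^2}$ and $e^{-\sqrt{1+r}}$ have traps for every scheme considered here. So does any nontrivial mixture of two concentric Gaussians with fixed proportions and a fixed ratio of scales. The corresponding full families have the same affine invariance as the Gaussians.

A usual requirement is that the distribution should expand on linear functions. For Gaussians with truncation this holds when $q<1/2$ (Ollivier et al., 2017, Appendix C.4). For smooth schemes it conflicts with the absence of traps.

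**Corollary 10.** *Consider a regular elliptical family on $\mathbb R^d$, $d\geq2$, and a smooth scheme. If $\det C$ strictly increases on linear functions, then the flow has a trap on some warped sphere.*

**Proof.** By Theorem 9, it suffices to show that $\det C$ does not increase when $w$ is concave. By invariance, take $m=0$, $C=\mathrm{Id}$ and $f(x)=x_1$.

Let $G_0$ and $Y_0$ be the components of $G$ and $Y$ in the direction of dilation. A dilation increases the mass of $\{x_1\le c\}$ for $c<0$. So $G_0\ge0$ on $[0,1/2]$, and $G_0(1-u)=-G_0(u)$ by symmetry. By (5),
$$
Y_0=\int_0^{1/2}\big(w'(1-u)-w'(u)\big)G_0(u)\,\mathrm du\le0 .
$$
By rotational symmetry, dilation is Fisher-orthogonal to translations and to traceless changes of $C$. Hence $\frac{\mathrm d}{\mathrm dt}\ln\det C$ is a positive multiple of $Y_0$. ∎

In particular, for smooth schemes, the local convergence theorem of Akimoto et al. (2012) cannot be made global by assuming that $f$ is smooth and coercive with a single critical point.

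### 4.2 Exponential Families

Let $P_\theta\propto e^{\theta\cdot T(x)}$, with $\theta$ in the interior of the natural parameter space and $1,T_1,\dots,T_p$ linearly independent.

**Proposition 11.** *The family is trap-free for truncation if and only if, for some nonzero $A\succeq0$, the function $T^{\mathsf T}AT$ is almost everywhere an affine function of $T$. Otherwise, for every truncation or smooth scheme, every $\theta$ is a trap for some noisy objective.*

**Proof.** With $\bar T=\mathbb E_\theta T$, we have
$$
\partial P_\theta=(T-\bar T)P_\theta,\qquad \partial^2P_\theta=\big((T-\bar T)(T-\bar T)^{\mathsf T}-I(\theta)\big)P_\theta .
$$
So (3) holds exactly when $T^{\mathsf T}AT$ is affine in $T$; the constant terms agree because both sides of (3) have integral zero. This condition does not involve $\theta$. Apply Theorem 5. ∎

The condition holds for Boltzmann machines, including restricted ones with their joint law on visible and hidden units, because $x_1^2=x_1$. It holds for von Mises–Fisher laws because $|x|^2=1$. It fails for the Poisson, geometric, gamma and beta families.

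## 5. Finite Sample Size

We finally examine what remains of the classification for algorithms using $N$ samples.

### 5.1 Escape Times

With weights $w_1\ge\dots\ge w_N$, not all equal, the IGO algorithm is
$$
\theta\leftarrow\theta+\delta t\,I(\theta)^{-1}\sum_{i=1}^Nw_i\,s_\theta(x_{i:N}), \tag{7}
$$
where $x_{i:N}$ is the sample of rank $i$. If ties have probability zero, the expected increment is $\delta t\,V(\theta)$ for the smooth scheme
$$
\bar w(u)=N\sum_{i=1}^Nw_i\binom{N-1}{i-1}u^{i-1}(1-u)^{N-i}. \tag{8}
$$
This follows by conditioning on one sample (Akimoto et al., 2012, Remark 2).

If $w_{N-1}=w_N$, then $\bar w'(1)=0$. A non-constant, non-increasing function with this property is not concave. So whenever the two worst samples are discarded, the mean dynamics has traps in *every* regular family. These traps also hold the stochastic algorithm.

**Proposition 12 (Escape time).** *Let $\theta_0$ be a trap for $\bar w$ and an objective without ties. Assume that $\mathbb E_\theta e^{a|s_\theta|}$ is bounded near $\theta_0$ for some $a>0$. Then there are arbitrarily small neighborhoods $B'\subset B$ of $\theta_0$, each pair with constants $c_1,c_2>0$, such that the following holds. For all small $\delta t$, algorithm (7) started in $B'$ leaves $B$ within $n$ steps with probability at most $c_1n\,e^{-c_2/\delta t}$.*

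With Theorem 8, this applies on warped spheres to rank-$\mu$ CMA-ES with equal learning rates and at least two discarded samples.

### 5.2 The Strength of Traps for Large Samples

Fix $q\in(0,1)$. Give weight $1/N$ to the best $\lfloor qN\rfloor$ samples and weight $0$ to the others. Let $S_N(\theta_0)$ be the supremum, over all objectives, of the strength of a trap at $\theta_0$ for the scheme (8).

**Theorem 13 (Strength of traps).** *For a regular family, there are positive constants $c_1,c_2$, depending on the family, $\theta_0$ and $q$, such that the following hold for large $N$.*

1. *If the family is not diffusive at $\theta_0$, then $S_N(\theta_0)\ge c_1$.*
2. *If it is diffusive at $\theta_0$ and $\mathbb E_{\theta_0}e^{a|s_{\theta_0}|}<\infty$ for some $a>0$, then*
$$
c_1N^{-1/2}\le S_N(\theta_0)\le c_2N^{-1/2}\ln^2N .
$$
*If the score is bounded, the factor $\ln^2N$ can be dropped.*

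Student scores are bounded, and Gaussian scores have exponential moments. So these are the only regular elliptical families in which increasing $N$ makes all traps weak. By Theorem 8, the lower bounds are also realized on warped spheres, at points arbitrarily close to $\theta_0$.

## 6. Summary and Conclusion

For regular families, and for truncation or smooth selection, we have shown the following.

- The existence of traps is decided by the relations (3) and by the shape of $w$.
- On $\mathbb R^d$, $d\ge2$, traps already occur on smooth functions with a single critical point.
- Among elliptical families, truncation singles out the Gaussian and Student laws. No smooth scheme both avoids traps and expands on linear functions.
- Truncation with $N$ samples creates traps of strength at least of order $N^{-1/2}$ in every family. This order is exact for Student laws.

The results have limits. The trapping objectives depend on the family and on $w$, and they are far from convex. The absence of attractors in $\Theta$ does not imply convergence to an optimum, since the distribution may still degenerate at a wrong place. Finally, our analysis does not cover mechanisms outside IGO, such as path cumulation.

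## Appendix A. Proofs

In A.1, A.2 and A.7 we use linear coordinates in which $I(\theta_0)=\mathrm{Id}$.

### A.1 Proof of Proposition 6 (Linearization)

Let $w$ be smooth. The derivative $\partial F(\theta,t)=\int\mathbb 1_{R\le t}\,\partial P_\theta$ is bounded in $t$, and continuous in $\theta$ uniformly in $t$. So $\theta\mapsto w(F(\theta,R))$ is $C^1$ into $L^\infty$, and (2) gives
$$
DY(\theta)=\int w\big(F(\theta,R)\big)\,\partial^2P_\theta+\int w'\big(F(\theta,R)\big)\,\partial P_\theta\;\partial F(\theta,R)^{\mathsf T}. \tag{9}
$$
This formula holds for any objective without ties, normalized or not. At $\theta_0$ we have $F(\theta_0,t)=t$ and $\partial F(\theta_0,t)=G(t)$. Conditioning on $R$ gives $DY(\theta_0)=H+K$ and $Y(\theta_0)=\int wG'$. The remaining identities follow by integration by parts.

Now let $w$ be a truncation and $\theta_0$ an equilibrium. Define $\tau(\theta)$ by $F(\theta,\tau(\theta))=q$, so that $Y(\theta)=\partial F(\theta,t)|_{t=\tau(\theta)}$. Let $D_\theta$ be the symmetric difference of the nested sets $\{R\le q\}$ and $\{R\le\tau(\theta)\}$. Since $\partial F(\theta_0,q)=0$,
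$$
\Pr\nolimits_\theta(D_\theta)=|F(\theta,q)-q|=O(|\theta-\theta_0|^2).
$$
By the Cauchy–Schwarz inequality,
$$
|Y(\theta)-\partial F(\theta,q)|\le2\Pr\nolimits_\theta(D_\theta)^{1/2}\,\big\|\mathbb 1_{D_\theta}\,\partial\sqrt{P_\theta}\big\|_{L^2}.
$$
The last norm tends to $0$, because $\partial\sqrt{P_\theta}$ is continuous in $L^2$ and $\Pr_{\theta_0}(D_\theta)\to0$. Hence $Y(\theta)=H(\theta-\theta_0)+o(|\theta-\theta_0|)$. ∎

### A.2 Proof of Theorem 5 (Classification)

The two exceptions were treated in Section 3.1. To construct traps we use two lemmas.

**Lemma 14 (Prescribing the linearization).** *Let $H\in\mathcal H(\theta_0)$. There is $\varepsilon_0>0$ with the following property. For all $\varepsilon_0$-Lipschitz functions $a:[0,1]\to\mathbb R$ and $G:[0,1]\to\mathbb R^p$ vanishing at $0$ and $1$, there is an objective such that:*

- *for truncation, if $G=0$, then $\theta_0$ is an equilibrium and $DY(\theta_0)=a(q)H$;*
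- *for a smooth scheme, if $\int w'G=0$, then $\theta_0$ is an equilibrium and*
$$
DY(\theta_0)=-\Big(\int_0^1w'a\Big)H+\int_0^1w'\,G'G^{\mathsf T}. \tag{10}
$$

**Proof.** Choose a bounded $h_0$ with $\int h_0\,\partial P_{\theta_0}=0$ and $\int h_0\,\partial^2P_{\theta_0}=H$. The $\partial_jP_{\theta_0}$ are linearly independent, so there is a bounded $h=(h_1,\dots,h_p)$ with $\int h_i\,\partial_jP_{\theta_0}=\delta_{ij}$. Subtracting constants, we may assume all these functions are centered under $P_{\theta_0}$.

For small $\varepsilon_0$ and every $x$,
$$
\Phi_x(t)=t+a(t)h_0(x)+G(t)\cdot h(x)
$$
is an increasing homeomorphism of $[0,1]$. Put $R(x,\omega)=\Phi_x^{-1}(\omega)$. Then $F(\theta,t)=\mathbb E_\theta\Phi_x(t)$. So $R$ is normalized at $\theta_0$, and the function defined in (4) is the given $G$.

At $\theta_0$, the weight of $x$ averaged over the seed is $\Phi_x(q)$ for truncation. For a smooth scheme it is
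$$
\int w-\Big(\int w'a\Big)h_0(x)-\Big(\int w'G\Big)\cdot h(x).
$$
Proposition 6 gives the result. ∎

Replacing $(a,G)$ with $(\varepsilon^2a,\varepsilon G)$ multiplies $DY(\theta_0)$ by $\varepsilon^2$. For the existence of traps we may therefore use arbitrary Lipschitz functions.

**Lemma 15 (Stabilization by rotation; Crauel et al., 2007).** *If $H$ is symmetric and $\operatorname{tr}H<0$, there is an antisymmetric $\Omega$ such that all eigenvalues of $H+\Omega$ have negative real part.*

**Proof.** Let $\eta=\operatorname{tr}H/p$. There is a unit vector $e$ with $e^{\mathsf T}He=\eta$. By induction on its orthogonal complement, there is an orthonormal basis $(e_i)$ in which all diagonal entries of $H$ equal $\eta$.

Let $\Omega_0$ generate a rotation of frequency $j$ in the plane $(e_{2j-1},e_{2j})$, with $\Omega_0e_p=0$ if $p$ is odd. Its eigenvalues are simple and purely imaginary. Its unit eigenvectors are $(e_{2j-1}\pm\mathrm ie_{2j})/\sqrt2$, and $e_p$ if $p$ is odd. Each such vector $v$ satisfies $v^*Hv=\eta$.

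By first-order perturbation, the eigenvalues of $\Omega_0+\varepsilon H$ have real part $\varepsilon\eta+O(\varepsilon^2)$. Take $\Omega=\Omega_0/\varepsilon$ with $\varepsilon$ small. ∎

Three cases remain.

*Truncation, family not diffusive.* By Lemma 4 there is $H\prec0$ in $\mathcal H(\theta_0)$. Take $G=0$ and $a(t)=t(1-t)$.

*Smooth scheme, not concave.* There is an interval on which $w''>0$. Take $a=0$. For the components of $G$, take $p$ linearly independent smooth functions supported in that interval and orthogonal to $w'$. By (6), the symmetric part of $DY(\theta_0)$ is negative definite, so $\theta_0$ is a trap.

*Smooth scheme, family not harmonic.* By Lemma 4 there is $H\in\mathcal H(\theta_0)$ with negative trace. Take $\Omega$ from Lemma 15, and write it as a finite sum
$$
\Omega=\sum_l(u_lv_l^{\mathsf T}-v_lu_l^{\mathsf T}).
$$
Choose smooth functions $\chi_l$ with disjoint compact supports in $(0,1)\cap\{w'<0\}$, such that $\int w'\chi_l^2=-2$. Put
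$$
G_n(t)=n^{-1/2}\sum_l\chi_l(t)\,(u_l\cos nt+v_l\sin nt).
$$
Then
$$
G_n'G_n^{\mathsf T}=\sum_l\chi_l^2\,(v_l\cos nt-u_l\sin nt)(u_l\cos nt+v_l\sin nt)^{\mathsf T}+O(1/n).
$$
By the Riemann–Lebesgue lemma, $\int w'G_n'G_n^{\mathsf T}\to\Omega$.

Integration by parts gives $c_n:=\int w'G_n=O(n^{-3/2})$. Fix $\zeta\in C_c^\infty(0,1)$ with $\int w'\zeta=1$, and take $G=G_n-c_n\zeta$ and $a=-\zeta$. Then $\int w'G=0$. Since $G_n'=O(n^{1/2})$, the correction changes the last integral in (10) by $O(1/n)$. So the matrix (10) tends to $H+\Omega$, and yields a trap for large $n$. ∎

### A.3 Proof of Proposition 7 (No Attractors)

Suppose $\Lambda$ is an attractor, with compact neighborhood $B$. Normalize the objective at any point, and let $\tau$ be the continuous function defined in A.1.

We first use the quantile improvement argument of Ollivier et al. (2017). If $V(\theta^t)\ne0$ along a solution, then
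$$
\frac{\mathrm d}{\mathrm dr}\Big|_{r=0}F\big(\theta^{t+r},\tau(\theta^t)\big)=Y^{\mathsf T}I^{-1}Y>0 .
$$
So $\tau(\theta^{t+r})<\tau(\theta^t)$ for small $r>0$. By continuity, $\tau$ strictly decreases as long as $V\ne0$.

Let $\theta\in B\setminus\Lambda$. Then $V(\theta)\ne0$, since otherwise the constant solution would not converge to $\Lambda$. Follow a solution from $\theta$, and keep it constant from the first time, if any, that it meets a zero of $V$. This is still a solution, so it converges to $\Lambda$. Therefore $\tau(\theta)>t^*:=\min_\Lambda\tau$.

It follows that $u(\theta)=F(\theta,t^*)$ is less than $q$ on the boundary of $B$, and equals $q$ somewhere in $\Lambda$.

By compactness, there are bounded $h_1,\dots,h_k$ such that the gradients $\partial\,\mathbb E_\theta h_i$ span $\mathbb R^p$ at every point of $B$. For small $\varepsilon>0$, the function $u+\varepsilon\sum_i(\mathbb E_\theta h_i)^2$ has an interior maximum $\theta_1$ in $B$. Up to a constant, it equals
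$$
\mathbb E_\theta h+\varepsilon\sum_i(\mathbb E_\theta h_i-\mathbb E_{\theta_1}h_i)^2,\qquad h=\mathbb E_\omega\mathbb 1_{R\le t^*}+2\varepsilon\sum_i(\mathbb E_{\theta_1}h_i)\,h_i .
$$
At $\theta_1$ the sum of squares has zero gradient and a positive definite Hessian. So $\mathbb E_\theta h$ has zero gradient and a negative definite Hessian there. This contradicts Lemma 4. ∎

### A.4 Proof of Theorem 8 (Removing the Noise)

**Lemma 16.** *Let $d\ge2$, let $x^*\in\mathbb R^d$, and let $R:\mathbb R^d\times[0,1]\to[0,1]$ be measurable. There are warped spheres $f_n$ centered at $x^*$ such that $R_n=f_n/(1+f_n)$ satisfies*
$$
\int k(x)\Psi(R_n(x))\,\mathrm dx\to\iint k(x)\Psi(R(x,\omega))\,\mathrm dx\,\mathrm d\omega \tag{11}
$$
*for all $k\in L^1(\mathbb R^d)$ and $\Psi\in C[0,1]$.*

**Proof.** This convergence can be tested on countably many pairs $(k,\Psi)$, so we may approximate in successive steps. It is implied by local convergence in measure, so we may assume $R$ is continuous.

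Let $\{\cdot\}$ denote the fractional part. The deterministic functions $x\mapsto R(x,\{nx_1\})$ converge to $R$ in the sense of (11). For continuous compactly supported $k$ this follows by averaging over each period, and such $k$ are dense. So we may assume $R$ is deterministic and measurable.

Given a bounded region, choose finitely many disjoint closed cubes $Q_j$ that avoid $x^*$ and cover all but a small measure of it. Choose them, together with constants $t_j\in(0,1)$, so that the step function equal to $t_j$ on $Q_j$ is close to $R$ in measure. Pick distinct points $y_j$ with $|y_j-x^*|^2=t_j/(1-t_j)$.

The manifold $\mathbb R^d\setminus\{x^*\}$ is connected and has dimension at least $2$. So its compactly supported diffeomorphisms act transitively on ordered finite sets of a given size. Let $\psi_2$ be one that sends the center of each $Q_j$ to $y_j$.

Let $\psi_1$ be a diffeomorphism supported in disjoint neighborhoods of the cubes, avoiding $x^*$, that contracts each cube towards its center. If the contraction is strong enough, $\psi=\psi_2\circ\psi_1$ maps $Q_j$ arbitrarily close to $y_j$. The associated function $f/(1+f)$ is then arbitrarily close to $t_j$ on $Q_j$. ∎

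Apply the lemma to the objective $R$ normalized at $\theta_0$. Each $R_n$ has no ties and has the same flow as $f_n$. Denote its distribution function and its field by $F_n$ and $Y_n$.

The law of $R$ has no atoms. So (11), applied to the positive and negative parts of $k$, gives
$$
\sup_t\Big|\int k\,\mathbb 1_{R_n\le t}-\int k\,\mathbb 1_{R\le t}\Big|\to0 .
$$
This limit and (11) are uniform for $k$ and $\Psi$ in compact subsets of $L^1$ and $C[0,1]$. Let $B\subset\Theta$ be a closed ball around $\theta_0$. By regularity,
$$
(F_n,\partial F_n,\partial^2F_n)\to(F,\partial F,\partial^2F)\quad\text{uniformly on }B\times[0,1], \tag{12}
$$
and the limits are jointly continuous.

*Smooth schemes.* Write (2) and (9) for $R_n$. By (12), we can replace $F_n$ with $F$ at the cost of a uniformly vanishing error. Then (11) shows that $Y_n\to Y$ in $C^1(B)$. Since $DY(\theta_0)$ is invertible, $Y_n$ has zeros $\theta_n\to\theta_0$, and $DY_n(\theta_n)\to DY(\theta_0)$.

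*Truncation.* Here $\partial F(\theta_0,q)=0$ and $\partial^2F(\theta_0,q)\prec0$. Shrink $B$ so that $\theta_0$ is the unique maximizer of $F(\cdot,q)$ on $B$. The function $M(t)=\max_BF(\cdot,t)$ is continuous and strictly increasing, with $M(q)=q$.

The continuous functions $M_n(t)=\max_BF_n(\cdot,t)$ converge uniformly to $M$. So there are $t_n\to q$ with $M_n(t_n)=q$. The corresponding maximizers $\theta_n$ tend to $\theta_0$, and are interior for large $n$. Thus
$$
F_n(\theta_n,t_n)=q,\qquad\partial F_n(\theta_n,t_n)=0,
$$
and $\theta_n$ is an equilibrium. By Proposition 6 and (12),
$$
DY_n(\theta_n)=\partial^2F_n(\theta_n,t_n)\to DY(\theta_0).
$$

In both cases, continuity of $I$ and of eigenvalues completes the proof. ∎

### A.5 Proof of Theorem 9 (Elliptical Families)

The affine group acts transitively on a full family, and the similarity group on an isotropic one. So it suffices to study relations at $m=0$, $C=\mathrm{Id}$. Let $Z$ have density $g(|z|^2)$. Parametrize the family by the law of $v+e^SZ$, where $S$ is symmetric in the full case and scalar in the isotropic case. Matrices carry the Frobenius norm.

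*Reduction by symmetry.* The orthogonal group acts by $(v,S)\mapsto(Ov,OSO^{\mathsf T})$. Averaging a nonzero positive semidefinite relation over this group gives an invariant one, which is nonzero because its trace is unchanged. The matrix $I^{-1}$ is already invariant.

Translations, scalar matrices and traceless symmetric matrices form three non-isomorphic irreducible representations. So an invariant $A\succeq0$ acts on them by scalars $\alpha,\beta,\gamma\ge0$. In the isotropic case, set $\gamma=0$. Put
$$
\kappa=\frac\beta d+\gamma\Big(1-\frac1d\Big).
$$
Then $A\ne0$ exactly when $(\alpha,\kappa)\ne(0,0)$. The function $L_A=\sum A_{ij}\partial_i\partial_jP$ is radial. By averaging again, $A$ is a relation exactly when $L_A$ is a multiple of the derivative of $P$ in the scalar direction.

*The radial equation.* Let $r=|Z|^2$, and test against $\Psi(|x|^2)$ with $\Psi'\in C_c^\infty(0,\infty)$. The derivative in the direction $S=\mathrm{Id}$ is $\mathbb E[2r\Psi'(r)]$. The second derivatives in the directions $v$ and $S$ are, respectively,
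$$
\mathbb E\big[4(v\cdot Z)^2\Psi''(r)+2|v|^2\Psi'(r)\big],\qquad
\mathbb E\big[4(Z^{\mathsf T}SZ)^2\Psi''(r)+4|SZ|^2\Psi'(r)\big].
$$
Over an orthonormal basis, the terms $(Z^{\mathsf T}SZ)^2$ sum to $r^2/d$ for scalar matrices and to $r^2(1-1/d)$ for traceless ones. The terms $|SZ|^2$ sum to multiples of $r$. So $A$ is a relation exactly when, for some real $c$ and all $\Psi$,
$$
\mathbb E\big[4r(\alpha+\kappa r)\Psi''(r)+(2d\alpha+cr)\Psi'(r)\big]=0 .
$$
The density of $r$ is proportional to $r^{d/2-1}g(r)$. The condition is therefore the distributional equation
$$
\big(4r^{d/2}(\alpha+\kappa r)g\big)'=(2d\alpha+cr)\,r^{d/2-1}g\quad\text{on }(0,\infty).
$$
Expanding the derivative, this becomes
$$
(\alpha+\kappa r)\,g'(r)=-\lambda\,g(r)\quad\text{for some real }\lambda. \tag{13}
$$

*Diffusive families.* If $\alpha=0$, then $g$ is a power of $r$, and $r^{d/2-1}g$ is not integrable. If $\kappa=0$, the law is Gaussian. If $\alpha,\kappa>0$, then $g\propto(1+\kappa r/\alpha)^{-\lambda/\kappa}$. Integrability forces $\lambda/\kappa>d/2$, so this is a Student law up to a rescaling, which does not change the family.

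Conversely, Gaussians satisfy (13) exactly when $\kappa=0$. The profile $(1+r)^{-(d+\nu)/2}$ satisfies it exactly when $\kappa=\alpha$. So all these families are diffusive.

*Harmonic families.* The matrix $A=I^{-1}$ has $\kappa>0$, so Gaussians are not harmonic. For a Student law put $\ell=d+\nu$. The score in the direction $(v,S)$ is
$$
\ell\,\frac{Z\cdot(v+SZ)}{1+r}-\operatorname{tr}S .
$$
The variable $\xi=r/(1+r)$ has law $\mathrm{Beta}(d/2,\nu/2)$ and is independent of $e=Z/|Z|$. For traceless $S$ of norm one, $\mathbb E(e^{\mathsf T}Se)^2=2/(d(d+2))$. The three eigenvalues of $I$ are thus
$$
\frac{\ell^2}d\,\mathbb E\,\xi(1-\xi)=\frac{\ell\nu}{\ell+2},\qquad
\frac{\ell^2}d\operatorname{Var}\xi=\frac{2\nu}{\ell+2},\qquad
\frac{2\ell^2\,\mathbb E\,\xi^2}{d(d+2)}=\frac{2\ell}{\ell+2}.
$$
Taking their inverses for $\alpha,\beta,\gamma$ (with $\gamma=0$ in the isotropic case) gives
$$
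\frac\kappa\alpha=\frac{1+\nu}2\quad\text{(full)},\qquad
\frac\kappa\alpha=\frac{d+\nu}{2d}\quad\text{(isotropic)}.
$$
So the family is harmonic exactly when $\nu=1$ in the full case, and $\nu=d$ in the isotropic case. Theorems 5 and 8 now give the table and the traps on warped spheres.

*Absence of attractors.* For truncation this is Proposition 7. Now let the family be harmonic and $w$ concave.

The Fisher metric is smooth by homogeneity. Its Laplacian satisfies $\Delta P_\theta=b(\theta)\cdot\partial P_\theta$ for a unique vector field $b$, which is invariant under the group. At the base point, $b$ is rotation-invariant and so points in the scalar direction. Hence $b$ is the Fisher gradient of $\phi=c\ln\det C$ for some constant $c$.

Let $\mathfrak m$ be the Riemannian volume multiplied by $e^{-\phi}$. By Proposition 6, the divergence of $V$ with respect to $\mathfrak m$ is
$$
\int W^f_\theta\,(\Delta P_\theta-b\cdot\partial P_\theta)+\operatorname{tr}(I^{-1}K)=-\frac12\int_0^1w''\,G^{\mathsf T}I^{-1}G\ \ge0,
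$$
where $G$ and $K$ are computed at $\theta$. So the flow of the $C^1$ field $V$ does not decrease $\mathfrak m$.

Suppose $\Lambda$ is an attractor with compact neighborhood $B$. Take a closed ball $E_0\subset B\setminus\Lambda$, and a compact neighborhood $B_1$ of $\Lambda$ disjoint from $E_0$. For some $T>0$, the set $E$ of points of $E_0$ whose trajectories stay in $B_1$ from time $T$ on has positive measure.

The images of $E$ at times $T,2T,\dots$ lie in $B_1$. They are pairwise disjoint, because the flow is injective and $E\cap B_1=\emptyset$. Each has measure at least $\mathfrak m(E)$, which contradicts $\mathfrak m(B_1)<\infty$. ∎

### A.6 Proof of Proposition 12 (Escape Time)

We use the exponential drift argument of Hajek (1982). By Lyapunov's theorem there are a Euclidean norm and $\eta>0$ such that, for all small $r$,
$$
\langle\theta-\theta_0,V(\theta)\rangle\le-\eta\rho^2\quad\text{whenever }\rho:=|\theta-\theta_0|\le r .
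$$
Let $B$ and $B'$ be the closed balls of radii $r$ and $r/2$.

Write one step as $\theta+\delta t\,\xi$. Then $\mathbb E\xi=V(\theta)$, and $|\xi|$ is at most a constant times $\sum_i|s_\theta(x_i)|$. So $|\xi|$ has an exponential moment, uniformly on $B$. The increment $\delta t\,D$ of $\rho$ satisfies $|D|\le|\xi|$. For $r/2\le\rho\le r$ and small $\delta t$,
$$
\mathbb ED\le\frac{\langle\theta-\theta_0,V(\theta)\rangle}\rho+\frac{\delta t\,\mathbb E|\xi|^2}{2\rho}\le-\frac{\eta r}4 .
$$
Hence, for a small $\lambda>0$ independent of $\delta t$, we have $\mathbb Ee^{\lambda D}\le1$ on this shell. On all of $B$ we have $\mathbb Ee^{\lambda D}\le c$ for some constant $c$.

Stop the process when it leaves $B$. After $n$ steps,
$$
\mathbb E\,e^{\lambda\rho/\delta t}\le(1+cn)\,e^{\lambda r/(2\delta t)} .
$$
By Markov's inequality, the exit probability is at most $(1+cn)e^{-\lambda r/(2\delta t)}$. ∎

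### A.7 Proof of Theorem 13 (Strength of Traps)

Put $\mu=\lfloor qN\rfloor$. Differentiating (8) gives
$$
b_N(u):=-\bar w'(u)=(N-1)\binom{N-2}{\mu-1}u^{\mu-1}(1-u)^{N-1-\mu}\le N .
$$
This is the $\mathrm{Beta}(\mu,N-\mu)$ density. Its mean is $\mu/N$, and its variance satisfies $\sigma^2\sim q(1-q)/N$ and $\sigma^2\le1/N$.

*Non-diffusive families.* Use Lemma 14 with $H\prec0$, $G=0$ and $a(t)=\varepsilon_0t(1-t)$. Then
$$
DY(\theta_0)=\Big(\int b_Na\Big)H\to\varepsilon_0q(1-q)H,
$$
which proves the first claim.

*Lower bound for diffusive families.* Let $\varphi$ be the standard normal density, and let $\varphi_N(y)=\sigma b_N(\mu/N+\sigma y)$. Stirling's formula gives $\varphi_N(0)\to\varphi(0)$. Direct differentiation gives $(\ln\varphi_N)'(y)\to-y$ locally uniformly. So $\varphi_N\to\varphi$ in $C^1$ on compact sets.

Fix a smooth $\Gamma:\mathbb R\to\mathbb R^p$ supported in $[1,2]$, with linearly independent components and $\int\varphi\Gamma=0$. Put $\Gamma_N=\Gamma\varphi/\varphi_N$ and
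$$
G(u)=\varepsilon\sigma\,\Gamma_N\Big(\frac{u-\mu/N}\sigma\Big).
$$
Then $\int b_NG=0$. For a small fixed $\varepsilon$ and all large $N$, the function $G$ is $\varepsilon_0$-Lipschitz and vanishes at $0$ and $1$. Apply Lemma 14 with $a=0$. By (6), the symmetric part of $DY(\theta_0)$ is
$$
\frac12\int b_N'\,GG^{\mathsf T}=\frac{\varepsilon^2\sigma}2\Big(\int\varphi'\,\Gamma\Gamma^{\mathsf T}+o(1)\Big).
$$
The last integral is negative definite, since $\varphi'<0$ on $[1,2]$. So the strength is at least a constant times $N^{-1/2}$.

*Upper bound for diffusive families.* Take any objective with an equilibrium at $\theta_0$, and write $s=s_{\theta_0}$. Choose $L\ge1$ such that $\mathbb E\big[|s|\mathbb 1_{|s|>L}\big]\le N^{-2}$. We can take $L=O(\ln N)$, or $L=O(1)$ if $s$ is bounded. By (4),
$$
|G(u)-G(v)|\le L|u-v|+N^{-2},\qquad|G|\le\mathbb E|s|\le\sqrt p .
$$
At an equilibrium $\int b_NG=0$, so
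$$
\int b_N|G|\le\iint b_N(u)b_N(v)\,|G(u)-G(v)|\,\mathrm du\,\mathrm dv\le\sqrt2L\sigma+N^{-2}\le\frac{3L}{\sqrt N}.
$$
We have $K=-\mathbb E\big[b_N(R)\,s\,G(R)^{\mathsf T}\big]$. Splitting according to whether $|s|\le L$ gives
$$
\|K\|\le\frac{3L^2}{\sqrt N}+\frac{\sqrt p}N .
$$

By Lemma 4, the largest eigenvalue of the symmetric matrix $H$ is non-negative. For $t\in[0,1]$, the spectrum of $H+tK$ lies in the union of the discs of radius $\|K\|$ centered at the eigenvalues of $H$. By continuity in $t$, the connected component containing the largest eigenvalue of $H$ also contains an eigenvalue of $H+K$.

That component consists of at most $p$ discs, so this eigenvalue has real part at least $-2p\|K\|$. The strength is therefore at most $2p\|K\|=O(L^2N^{-1/2})$, uniformly over objectives. ∎
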